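\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}

\title{Personalized Federated Learning with Hypernetworks:\\ Near-Linear Speedup without Curvature Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hypernetwork-based federated learning (FL), a server-side network generates the personalized models of $N$ clients. The convergence theorem for FedSheafHN, a method of this kind, has an error term that does not vanish with the number of rounds. Its rate, like the best rate available from partial model personalization, also degrades with the curvature of the hypernetwork. We show that a different training rule removes both defects. Our guarantees hold for every Lipschitz hypernetwork, differentiable or not, and need no bound on client gradients or client dissimilarity. With one uploaded vector per client and round, we obtain a dimension-free $T^{-1/2}$ rate in which the backbone noise variance is divided by $N^{3/4}$. With unrestricted server computation and bounded noise, the speedup in the leading term becomes linear in $N$, up to logarithms. For smooth hypernetworks we attain the minimax leading term up to a universal constant, and curvature enters only lower-order terms.
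\end{abstract}

\section{Introduction}
Personalized federated learning (PFL) gives each client its own model while sharing information across clients. One way to do so is to generate the models with a hypernetwork on the server \cite{pfedhn,pefll}. In FedSheafHN, Liang et al.\ \cite{source} generate each client's backbone by sheaf diffusion followed by an attention-based hypernetwork, and each client keeps a private head. For $N$ clients, $T$ rounds and $K$ local steps, their Theorem~1 bounds the average squared gradient norm by
\begin{equation}\label{eq:source}
O\Big(\frac1{\sqrt{NT}}\Big)+O\Big(\frac NT\Big)+\frac{(L_F+2)b_1^2}{K},
\end{equation}
where $b_1$ is a gradient bound and $L_F$ is the smoothness constant of the composed objective. The last term does not decrease with $T$.

That term can be removed by applying the results of Chen et al.\ \cite{chen} to the composed objective. The dependence on $L_F$ remains. This constant is of order $L+\rho G$, where $L$ is the smoothness of the client losses, $G$ bounds their gradients, and the \emph{curvature} $\rho$ is the Lipschitz constant of the hypernetwork's Jacobian. It can be very large for a deep generator, and one ReLU can make it infinite. Thus \textbf{clients pay in rounds and samples for the curvature of a map that the server already knows}. This raises two questions.
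\begin{enumerate}[align=left,label=\textbf{Q\arabic*}]
\item\label{Q1} \textbf{Can the convergence rate be made independent of the curvature?}
\item\label{Q2} \textbf{If so, does training still become faster as clients are added?}
\end{enumerate}

For \ref{Q1}, we let the server linearize only the client losses and optimize through the exact hypernetwork, following the idea of target-based surrogates \cite{lavington}. The difficulty lies in \ref{Q2}. A speedup arises because independent client errors cancel when they are multiplied by a fixed Jacobian. After the server has optimized the surrogate, the Jacobian depends on those errors and may align with all of them. We give two ways to restore the cancellation. The first corrects the server's gradient estimates quickly in the directions that the hypernetwork has just used, and slowly in all others. The second finds an estimate that is accurate in the directions that this same estimate will cause the hypernetwork to use.

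The contributions are as follows (see Table~\ref{tab}).
\begin{itemize}
\item We prove a rate with speedup $N^{3/4}$ for every Lipschitz hypernetwork. It contains no curvature, dimension, gradient bound, dissimilarity bound or error floor (Theorem~\ref{thm:track}).
\item We prove a curvature-free rate with linear speedup up to logarithms (Theorem~\ref{thm:halve}). The main tool is an estimator that passes tests depending arbitrarily on its own output, using only logarithmically many fresh batches (Lemma~\ref{lem:halve}).
\item For smooth hypernetworks, we determine the optimal leading term and show that it does not involve $\rho$ or $G$ (Theorem~\ref{thm:smooth}).
\end{itemize}

\noindent\emph{Notations}: We write $[N]=\{1,\dots,N\}$, and $\lesssim$ hides universal constants. Families $a=(a_i)_{i\in[N]}$ indexed by clients carry the averaged inner product $\langle a,c\rangle=\frac1N\sum_i a_i^\top c_i$ and its norm. Adjoints for this inner product are marked by $*$. Other vectors carry the Euclidean norm, which we write $\|\cdot\|_2$ where confusion is possible. Matrices carry the operator norm.

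\section{Related work}
\subsection{Federated Learning}
\paragraph{PFL}
Pillutla et al.\ \cite{pillutla} analyze nonconvex FL with shared and personal parameters. Chen et al.\ \cite[Theorem 3.11]{chen} sharpen the rate and, under full participation, remove the dissimilarity assumption. Treating the hypernetwork weights as the shared parameters of their method FedAvg-P gives the strongest earlier guarantee that we know for our problem.

\paragraph{Nonsmooth objectives}
For general Lipschitz functions, no black-box method finds a point with a small Clarke subgradient in bounded time \cite{zhang}. Work in that setting therefore uses the weaker notion of Goldstein stationarity \cite{kornowski,decentral}. We keep Clarke stationarity, which is possible because the nonsmooth map is known to the server. Huang et al.\ \cite{huang} prove a linear speedup with an additive weakly convex regularizer. In our problem the nonsmooth map sits inside the losses, and its Jacobian multiplies the noise.

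\subsection{Hypernetworks and Surrogates}
pFedHN \cite{pfedhn}, PeFLL \cite{pefll} and FedSheafHN \cite{source} back-propagate the client updates once per round. The convergence theorems of the last two assume a Lipschitz Jacobian, bounded gradients and bounded dissimilarity. The closest algorithm to our server step is that of Lavington et al.\ \cite{lavington}, who linearize an expensive outer loss and keep a cheap inner map exact. Their nonconvex guarantee is for exact gradients and smooth surrogates. Their stochastic guarantee assumes strong convexity and gives convergence to a neighborhood.

\subsection{Adaptive Data Analysis}
The dependence between the Jacobian and the noise is a form of adaptive overfitting \cite{dwork}. Correcting an estimate along a failed test, and charging the correction to a potential, is familiar from private multiplicative weights \cite{hardt} and multicalibration \cite{multical}. Theorem~\ref{thm:track} combines this idea with the usual error recursion for momentum (e.g., \cite{cutkosky}). Lemma~\ref{lem:halve} borrows the halving of path lengths from Savitch \cite{savitch}, and its use of midpoints is in the spirit of Audibert's star aggregation \cite{audibert}. We also use the robust estimators of \cite{catoni,hsu}.

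\section{Methodology}
\subsection{The Framework}
The server holds parameters $\eta\in\R^p$ and known maps $M_i:\R^p\to\R^d$. Client $i$ has backbone $M_i(\eta)$, head $h_i$ and loss $f_i$. With $\omega=(\eta,h)$, the objective is
\[
F(\omega)=\frac1N\sum_{i=1}^N f_i(M_i(\eta),h_i).
\]
In FedSheafHN, $M=(M_i)$ is sheaf diffusion followed by the hypernetwork. As in the convergence proof of \cite{source}, $M$ is a fixed map, so refreshes of the collaboration graph are not modeled. In each of $T\ge2$ rounds, each client computes $K$ stochastic gradients. We assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item Each $\nabla f_i$ is $L$-Lipschitz, and $F(\omega_0)-\inf F\le\Delta$.
\item Each $M_i$ is $1$-Lipschitz.
\item Stochastic gradients are unbiased and use independent seeds, identically distributed within each client. Their backbone and head parts have variance at most $\sigma^2>0$ and $\sigma_h^2$.
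\end{enumerate}
The constant in (A2) is a normalization. If $M_i$ is $B$-Lipschitz, replace it by $M_i/B$ and $f_i$ by $f_i(B\,\cdot,\cdot)$, which leaves $F$ unchanged. We also assume
\begin{equation}\label{eq:budget}
KT\ge(\sigma^2+\sigma_h^2)/(L\Delta),
\end{equation}
which holds for large $T$ and can always be arranged by enlarging $\Delta$.

Let $a=(a_i)$ and $q=(q_i)$ be the backbone and head gradients of the losses $f_i$ at $\omega$. An element $J=(J_i)$ of the Clarke Jacobian $\partial M(\eta)$ satisfies $\|J_i\|\le1$, and $J^*c=\frac1N\sum_iJ_i^\top c_i$. For continuously differentiable $\phi$, the chain rule $\partial(\phi\circ M)(\eta)=\{J^*\nabla\phi(M(\eta)):J\in\partial M(\eta)\}$ holds with equality \cite[Theorem 2.6.6]{clarke}. We measure stationarity by
\[
\calG(\omega)=\operatorname{dist}(0,\partial_\eta F(\omega))^2+\|q\|^2=\min_{J\in\partial M(\eta)}\|J^*a\|^2+\|q\|^2 .
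\]
If $M$ is continuously differentiable, then $\calG\ge\|\nabla F\|^2$, so our bounds control the quantity in \eqref{eq:source}.

\subsection{Optimization of the Hypernetwork}
Given an estimate $c$ of $a$ and a parameter $\lambda>0$, the server forms the surrogate
\[
\Phi(\eta')=\langle c,M(\eta')\rangle+\tfrac\lambda2\|\eta'-\eta\|^2 .
\]
Without contacting the clients, it finds $\eta^+$ and $J\in\partial M(\eta^+)$ such that
\begin{equation}\label{eq:step}
\Phi(\eta^+)\le\Phi(\eta),\qquad \|J^*c\|\le2\lambda\|\eta^+-\eta\| .
\end{equation}
Any Clarke stationary point of $\Phi$ with value at most $\Phi(\eta)$ qualifies. One exists because $\Phi$ is coercive. For continuously differentiable $M$, gradient descent with Armijo line search from $\eta$ reaches \eqref{eq:step} in finitely many iterations: either $\eta$ is stationary, or the later iterates stay in a compact set that excludes $\eta$ and have stationary limit points. We fix any deterministic measurable rule satisfying \eqref{eq:step}. Given an estimate $\hat q$ of $q$, the clients set $h^+=h-\hat q/\lambda$. We call the passage from $\omega$ to $\omega^+$ a \emph{step}.

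Put $u=(M(\eta^+)-M(\eta))/\|\eta^+-\eta\|$, with $u=0$ if $\eta^+=\eta$, so that $\|u_i\|\le1$. The analysis depends on the estimation errors only through the \emph{visible error}
\begin{equation}\label{eq:visible}
\calE=\calE^b+\|\hat q-q\|^2,\qquad \calE^b=\|J^*(c-a)\|^2+\langle u,c-a\rangle^2 .
\end{equation}
We have $\calE^b=2\langle c-a,W(c-a)\rangle$, where $W=\frac12(JJ^*+uu^*)$ satisfies $0\preceq W\preceq I$.

If $c$ is a sample mean and $W$ is fixed, then $\E\calE^b\le\frac2N\E\|c-a\|^2$. But $W$ depends on $c$. For example, let $p=d=1$ and let the slopes $(M_i')_i$ run through all sign patterns on a tiny interval. Then some Jacobian on that interval has $J^*(c-a)=\frac1N\sum_i|c_i-a_i|$, with no cancellation.

\subsection{Learning Procedure}
Each procedure below makes $P$ steps and returns $\hat\omega$, drawn uniformly from $\omega_1,\dots,\omega_P$. Clients compute their gradients at the current model, and heads stay on the clients. Parameter values are given in the proofs.

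\paragraph{Two-Rate Tracking}
Let $P=\lfloor T/2\rfloor$. Initialize $c_0$ and $\hat q_0$ by averaging $P$ rounds of gradients at $\omega_0$. For $t=0,\dots,P-1$:
\begin{enumerate}
\item Make a step from $\omega_t$ with $(c_t,\hat q_t)$, obtaining $\omega_{t+1}$ and $W_t$.
\item Each client averages $K$ gradients at $\omega_{t+1}$. This gives $g_{t+1}$ for the backbones, which is uploaded, and $g^h_{t+1}$ for the heads.
\item Update the estimates by
\begin{equation}\label{eq:track}
c_{t+1}=c_t+\tfrac12(\alpha I+\beta W_t)(g_{t+1}-c_t),\qquad
\hat q_{t+1}=\hat q_t+\theta(g^h_{t+1}-\hat q_t).
\end{equation}
\end{enumerate}

\paragraph{Recursive Halving}
Each step uses $m$ rounds of gradients at the current point, so $P=\lfloor T/m\rfloor$. The head estimate is the sample mean. The server receives the individual backbone gradients, whitens them, and computes $c$ with the estimator of Lemma~\ref{lem:halve}. That estimator considers all sequences of about $2^j$ small corrections to the current estimate. One fresh batch roughly halves both the length of these sequences and the improvement they can still offer. In the end no single correction helps much, which forces the visible error to be small.

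\paragraph{Plain Averaging}
Each step again uses $m$ rounds, and both $c$ and $\hat q$ are sample means.

\subsection{Theoretical Basis}
We use the abbreviations
\[
A=\frac{L\Delta}{T},\qquad s^2=\frac{\sigma^2}{K},\qquad s_h^2=\frac{\sigma_h^2}{K},\qquad v(x)=\frac{s^2}{x}+s_h^2 .
\]
Thus $v(x)$ is the noise per round when the backbone has speedup $x$. All three theorems assume (A1)--(A3) and \eqref{eq:budget}.

\paragraph{Convergence Guarantees}
The first result needs no further assumption. It is proved in Appendix~\ref{app:conv}.

\begin{theorem}\label{thm:track}
After $T$ rounds, two-rate tracking satisfies
\[
\E\calG(\hat\omega)\lesssim \sqrt{A\,v(N^{3/4})}+A^{4/5}s^{2/5}+A .
\]
\end{theorem}

\paragraph{Speedup Guarantees}
The exponent $3/4$ can be raised to $1$, still without any curvature bound. The proof is in Appendix~\ref{app:speed}.

\begin{theorem}\label{thm:halve}
Let $\Lambda=\lceil\log_2(NdKT)\rceil+5$.
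\begin{enumerate}[label=(\alph*)]
\item If the backbone gradient noise has norm at most $R$ almost surely, then $T$ rounds suffice for
\[
\E\calG(\hat\omega)\lesssim\Lambda^2\bigg[\sqrt{A\,v(N)}+A^{2/3}\Big(\frac{dR^2}{NK^2}\Big)^{1/3}+A\bigg].
\]
\item Without that assumption, $T$ rounds suffice for $\E\calG(\hat\omega)\lesssim\Lambda^2\big[\sqrt{A\,v(N/d)}+A\big]$.
\end{enumerate}
\end{theorem}

\paragraph{Optimality Guarantees}
For smooth hypernetworks, the logarithms and the dimension can be exchanged for lower-order terms in $\rho$. The proof is in Appendix~\ref{app:opt}. Part (b) is a direct reduction to \cite{arjevani}.

\begin{theorem}\label{thm:smooth}
\begin{enumerate}[label=(\alph*)]
\item Suppose each $M_i$ has a $\rho$-Lipschitz Jacobian, and let $A_\rho=\rho s\Delta/T$. After $T$ rounds, plain averaging satisfies
\[
\E\calG(\hat\omega)\lesssim\sqrt{A\,v(N)}+A_\rho^{2/3}v(N)^{1/3}+A+A_\rho .
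\]
\item For every randomized method with $KT$ gradient queries per client, there is an instance of sufficiently large dimension, with $M_i(\eta)=\eta$, on which $\E\calG(\hat\omega)\gtrsim\sqrt{A\,v(N)}$.
\end{enumerate}
\end{theorem}

\section{Further Discussions}
\begin{table}[t]
\centering
\caption{Terms of order $T^{-1/2}$ in the bounds, up to constants. The first row also contains a dissimilarity term and is not tuned to the problem constants.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Result & Leading term & Floor & Additional bounds assumed\\
\midrule
FedSheafHN \cite{source} & $(\Delta+(L+\rho G)s^2)/\sqrt{NT}$ & yes & $\rho$, gradients, dissimilarity\\
FedAvg-P \cite{chen} & $\sqrt{(1+\rho G/L)\,A\,v(N)}$ & no & $\rho$, $G$\\
\midrule
Theorem~\ref{thm:track} & $\sqrt{A\,v(N^{3/4})}$ & no & none\\
Theorem~\ref{thm:halve}(a) & $\Lambda^2\sqrt{A\,v(N)}$ & no & noise norm\\
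Theorem~\ref{thm:smooth}(a) & $\sqrt{A\,v(N)}$ & no & $\rho$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Comparison with Earlier Rates}
With $A_F=(L+\rho G)\Delta/T$, the full bound of \cite{chen} for our problem is $\sqrt{A_Fv(N)}+A_F$. Theorem~\ref{thm:smooth}(a) divides the leading term of the resulting round complexity by $1+\rho G/L$. If $s\le G$, it is also no worse at any $T$, up to a constant. Theorems~\ref{thm:track} and~\ref{thm:halve} remain unchanged as $\rho\to\infty$, where the earlier bounds diverge.

\paragraph{Why the Server Rule Must Change}
Let $M_i(\eta)=(|\eta|,\eta)/\sqrt2$, $f_i(w)=w_1$ and $\eta_0=1$, with uniform noise in the second gradient coordinate. The losses are linear, so local SGD returns a multiple of the averaged gradient. A server that back-propagates this vector, with any preset step sizes, almost surely never lands on $0$. Hence $\calG=1/2$ at every iterate, although (A1)--(A3) hold.

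\paragraph{Computational Overhead}
Our theorems count rounds and client gradients. The server's cost of finding a point satisfying \eqref{eq:step} still depends on $M$, and for nonsmooth $M$ it requires an explicit description of the map. Beyond that step, two-rate tracking stores one vector per client and uses two Jacobian products per round. Its messages have the size of a backbone, as in FedSheafHN. Recursive halving uploads $K$ vectors per round and searches exponentially many candidates. Theorem~\ref{thm:halve} is therefore a statement about sample and round complexity only.

\section{Conclusion}
The number of rounds needed to train a federated hypernetwork does not have to depend on its curvature, and the benefit of having many clients survives. A simple tracking rule gives speedup $N^{3/4}$, and recursive halving gives a near-linear speedup. We do not know whether $3/4$ can be improved under bounded variance alone with no dependence on $d$, or whether Theorem~\ref{thm:halve} can be attained with polynomially many surrogate steps. The lower bound in Theorem~\ref{thm:smooth} uses high dimension, so it does not establish optimality for each fixed $d$ and $R$.

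\appendix
\section{Appendix - Convergence Proofs}\label{app:conv}
Let $\calE_t$ be the visible error of the step from $\omega_t$, and let $D_t^2=\|\eta_{t+1}-\eta_t\|^2+\|h_{t+1}-h_t\|^2$. Sums over $t$ run from $0$ to $P-1$. By (A1) and (A2),
\begin{equation}\label{eq:drift}
\|a_{t+1}-a_t\|^2+\|q_{t+1}-q_t\|^2\le L^2D_t^2 .
\end{equation}
The first condition in \eqref{eq:step} gives $\|\eta^+-\eta\|\le2\|c\|/\lambda$. By induction, the iterates and estimates of all our procedures are square integrable.

\subsection{Descent}
\begin{lemma}\label{lem:descent}
If $\lambda\ge4L$ and $\sum_t\E\calE_t\le\frac{\lambda^2}{16}\sum_t\E D_t^2+PV$, then
\[
\E\calG(\hat\omega)\le 89\lambda\Delta/P+180V .
\]
\end{lemma}
\begin{proof}
Consider one step and drop the index. Smoothness of the losses and (A2) give
\[
F(\omega^+)-F(\omega)\le\langle a,M(\eta^+)-M(\eta)\rangle+\langle q,h^+-h\rangle+\tfrac L2D^2 .
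\]
With $(c,\hat q)$ in place of $(a,q)$, the two inner products sum to at most $-\frac\lambda2D^2$, by \eqref{eq:step} and the head update. This replacement changes the sum by at most
\[
|\langle u,c-a\rangle|\,\|\eta^+-\eta\|+\|\hat q-q\|\,\|h^+-h\|\le\sqrt{\calE}\,D\le\tfrac\lambda8D^2+\tfrac2\lambda\calE .
\]
Since $L/2\le\lambda/8$, we obtain $\lambda^2D^2\le4\lambda(F(\omega)-F(\omega^+))+8\calE$. Put $X=\lambda^2\sum_t\E D_t^2$. Summing and using the hypothesis gives $X\le4\lambda\Delta+X/2+8PV$, so $X\le8\lambda\Delta+16PV$.

Next, $J\in\partial M(\eta^+)$, so \eqref{eq:step}, \eqref{eq:visible} and \eqref{eq:drift} give
\[
\sqrt{\calG(\omega^+)}\le\|(J^*a^+,q^+)\|\le\|(J^*c,\hat q)\|+\sqrt{\calE}+LD\le\tfrac94\lambda D+\sqrt{\calE}.
\]
Hence $\calG(\omega^+)\le11\lambda^2D^2+2\calE$, and $P\,\E\calG(\hat\omega)\le(11+\frac18)X+2PV\le89\lambda\Delta+180PV$.
\end{proof}

\subsection{Convergence}
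\begin{lemma}\label{lem:filter}
Let $e_{t+1}=(I-B_t)(e_t-y_t)+B_t\xi_{t+1}$, where $B_t$ is self-adjoint with $\mu I\preceq B_t\preceq I$ for a constant $\mu>0$. Suppose $\xi_{t+1}$ has mean zero given $(e_t,y_t,B_t)$. Then
\[
\sum_t\E\langle e_t,B_te_t\rangle\le\E\|e_0\|^2+\frac1\mu\sum_t\E\|y_t\|^2+\sum_t\E\|B_t\xi_{t+1}\|^2 .
\]
\end{lemma}
\begin{proof}
For real $e,y$ and $0<b<1$, Cauchy--Schwarz gives $(e-y)^2\le e^2/(1-b)+y^2/b$. So $(1-b)^2(e-y)^2\le(1-b)e^2+y^2/b$, and this also holds for $b=1$. Applying it in an eigenbasis of $B_t$ gives
\[
\|(I-B_t)(e_t-y_t)\|^2\le\|e_t\|^2-\langle e_t,B_te_t\rangle+\|y_t\|^2/\mu .
\]
In $\|e_{t+1}\|^2$, the cross term with $B_t\xi_{t+1}$ has mean zero. Take expectations and telescope.
\end{proof}

The lemma allows $B_t$ to depend arbitrarily on $e_t$. This is why no regularity of the Jacobian is needed.

\begin{proof}[Proof of Theorem~\ref{thm:track}]
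Write $\bar v=v(N^{3/4})$ and set
\[
\theta=\min\{1,(A/\bar v)^{1/2},(A/s^2)^{1/5}\},\quad k=\min\{N^{1/4},1/\theta\},\quad
\alpha=\frac\theta k,\quad\beta=k\theta,\quad\lambda=\frac{12L}\theta .
\]
Then $\alpha\le\theta\le\beta\le1$ and $\alpha\beta=\theta^2$.

By \eqref{eq:track}, the error $e_t=c_t-a_t$ satisfies Lemma~\ref{lem:filter} with $B_t=\frac12(\alpha I+\beta W_t)$, $\mu=\alpha/2$, $y_t=a_{t+1}-a_t$ and $\xi_{t+1}=g_{t+1}-a_{t+1}$. The pair $(J,u)$ defining $W_t$ is determined before $\xi=\xi_{t+1}$ is drawn. The blocks of $\xi$ are conditionally independent and centered, so
\[
\E\|J^*\xi\|^2=\frac1{N^2}\sum_i\E\|J_i^\top\xi_i\|^2\le\frac{s^2}N,
\qquad\text{and likewise}\qquad\E\langle u,\xi\rangle^2\le\frac{s^2}N .
\]
Since $W_t^2\preceq W_t$, it follows that $\E\|B_t\xi\|^2\le\frac12s^2(\alpha^2+\beta^2/N)$. We also have $\langle e_t,B_te_t\rangle\ge\frac\beta4\calE_t^b$ and $\E\|e_0\|^2\le s^2/P$. Therefore
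\[
\sum_t\E\calE^b_t\le\frac{4s^2}{\beta P}+\frac8{\theta^2}\sum_t\E\|a_{t+1}-a_t\|^2+2Ps^2\Big(\frac{\alpha^2}\beta+\frac\beta N\Big).
\]
For the heads, the same lemma with $B_t=\theta I$ gives
\[
\sum_t\E\|\hat q_t-q_t\|^2\le\frac{s_h^2}{\theta P}+\frac1{\theta^2}\sum_t\E\|q_{t+1}-q_t\|^2+P\theta s_h^2 .
\]
Add the two bounds. By \eqref{eq:budget} and $P\ge T/3$, the first terms total at most $12L\Delta/\theta=\lambda\Delta$. By \eqref{eq:drift} and $8L^2/\theta^2\le\lambda^2/16$, the second terms total at most $\frac{\lambda^2}{16}\sum_t\E D_t^2$. Finally,
\[
\frac{\alpha^2}\beta+\frac\beta N=\frac\theta{k^3}+\frac{k\theta}N\le\frac{2\theta}{N^{3/4}}+\theta^4 .
\]
Thus Lemma~\ref{lem:descent} applies with $V=\lambda\Delta/P+4\theta\bar v+2s^2\theta^4$, and
$\E\calG(\hat\omega)\lesssim A/\theta+\theta\bar v+s^2\theta^4$. Substituting $\theta$ proves the theorem.
\end{proof}

\section{Appendix - Speedup Proofs}\label{app:speed}
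\subsection{An Estimate That Passes Its Own Tests}
Let $x^\star\in\R^{\bar d}$ be unknown. A \emph{batch of size $n$} is a finite family $(Y_k)$ of independent random vectors with
\begin{equation}\label{eq:batch}
\sum_k\E Y_k=nx^\star,\qquad\sum_k\E Y_kY_k^\top\preceq nI .
\end{equation}
The next lemma is Catoni's argument \cite{catoni}.

\begin{lemma}\label{lem:catoni}
For fixed $z\in\R^{\bar d}$ and $\ell>0$, one batch gives an estimate of $z^\top x^\star$ whose error exceeds $\|z\|_2\sqrt{2\ell/n}$ with probability at most $2e^{-\ell}$.
\end{lemma}
\begin{proof}
We may assume $\|z\|_2=1$. Let $\psi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2)$. Since $(1+y+y^2/2)(1-y+y^2/2)\ge1$, we have $e^{\pm\psi(y)}\le1\pm y+y^2/2$. For $t>0$ and $Z=\sum_k\psi(tz^\top Y_k)$, independence and \eqref{eq:batch} give
\[
\E e^{\pm Z}\le\exp(\pm nt\,z^\top x^\star+nt^2/2).
\]
By Markov's inequality, $|Z/(nt)-z^\top x^\star|\le t/2+\ell/(nt)$ with probability at least $1-2e^{-\ell}$. Take $t=\sqrt{2\ell/n}$.
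\end{proof}

\begin{lemma}\label{lem:halve}
Let $\calV$ be any known measurable map that assigns an orthonormal basis $\calV(x)$ to each $x\in\R^{\bar d}$. For an integer $r\ge1$ and $\delta\in(0,1)$, put
\[
\ell=\log\frac{8(\bar d+1)}\delta,\qquad\zeta=4\sqrt{\ell/n},\qquad\varepsilon=(r+1)\zeta .
\]
There is an estimator $\hat x$ with the following properties. Given $r$ independent batches of size $n$, and provided $\|x^\star\|_2^2\le2^r\zeta^2$, with probability at least $1-\delta$,
\[
|z^\top(\hat x-x^\star)|\le\varepsilon\quad\text{for all }z\in\calV(\hat x).
\]
Moreover, $\|\hat x\|_2\le24\cdot2^{r/2}\zeta$ for arbitrary input data.
\end{lemma}
\begin{proof}
\emph{Reachable sets.} Define finite sets, each containing $x$, by
\[
\calN_0(x)=\{x\}\cup\{x\pm\varepsilon z:z\in\calV(x)\},\qquad
\calN_{j+1}(x)=\bigcup_{y\in\calN_j(x)}\Big(\calN_j(y)\cup\Big\{\frac{x+y}2\Big\}\Big).
\]
Their maximal sizes $n_j$ satisfy $n_{j+1}+1\le n_j^2+n_j+1\le(n_j+1)^2$, so $n_j\le(2\bar d+2)^{2^j}$. Define the gain of a move and the best reachable gain by
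\[
\gamma(x,y)=\|x^\star-x\|_2^2-\|x^\star-y\|_2^2,\qquad\Gamma_j(x)=\max_{y\in\calN_j(x)}\gamma(x,y)\ge0 .
\]
We will use the identities
\begin{equation}\label{eq:gain}
\gamma(x,y)+\gamma(y,y')=\gamma(x,y'),\qquad
\gamma\Big(x,\frac{x+y}2\Big)=\frac12\gamma(x,y)+\frac14\|x-y\|_2^2 .
\end{equation}

\emph{The estimator.} Let $\Theta_j=2^j(r-j+1)^2\zeta^2$ and $x_r=0$. For $j=r-1,\dots,0$, write $x=x_{j+1}$ and form the candidate set
\[
\mathcal C_j=\{y\in\calN_j(x):\|y-x\|_2^2\le4\Theta_{j+1}\}.
\]
We have $\gamma(x,y)=2(y-x)^\top x^\star+\|x\|_2^2-\|y\|_2^2$. Estimate this gain for all $y\in\mathcal C_j$ from one fresh batch, using Lemma~\ref{lem:catoni} with $2^j\ell$ in place of $\ell$. If the largest estimate exceeds $\Theta_{j+1}/2$, let $x_j$ be a candidate attaining it. Otherwise let $x_j=x$. Return $\hat x=x_0$. For any data,
\[
\|\hat x\|_2\le\sum_{j=1}^r2\sqrt{\Theta_j}\le2\cdot2^{r/2}\zeta\sum_{k\ge0}(k+1)2^{-k/2}\le24\cdot2^{r/2}\zeta .
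\]

\emph{Accuracy of the gains.} The set $\mathcal C_j$ is determined by earlier batches. Except with probability $2n_je^{-2^j\ell}\le2(\delta/4)^{2^j}$, every estimate at level $j$ has error at most
\[
\iota_j=4\sqrt{\Theta_{j+1}}\sqrt{2^{j+1}\ell/n}=2^{j+1}(r-j)\zeta^2 .
\]
These failure probabilities sum to less than $\delta$. Assume that no failure occurs, and note that
\begin{equation}\label{eq:theta}
\Theta_{j+1}/2+\iota_j=2^j\big((r-j)^2+2(r-j)\big)\zeta^2\le\Theta_j .
\end{equation}

\emph{The invariant.} We show by downward induction that $\Gamma_j(x_j)\le\Theta_j$. For $j=r$, we have $\Gamma_r(0)\le\|x^\star\|_2^2\le\Theta_r$. Suppose $\Gamma_{j+1}(x)\le\Theta_{j+1}$, where $x=x_{j+1}$.

First suppose that the largest estimate exceeds $\Theta_{j+1}/2$. Then $\gamma(x,x_j)\ge\Theta_{j+1}/2-\iota_j$. Since $\calN_j(x_j)\subseteq\calN_{j+1}(x)$, the first identity in \eqref{eq:gain} gives
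\[
\Gamma_j(x_j)\le\Theta_{j+1}-\gamma(x,x_j)\le\Theta_{j+1}/2+\iota_j .
\]
Otherwise $x_j=x$. Let $y$ attain $\Gamma_j(x)$, so that $\gamma(x,y)\ge0$. The midpoint of $x$ and $y$ lies in $\calN_{j+1}(x)$, so the second identity in \eqref{eq:gain} gives $\|x-y\|_2^2\le4\Theta_{j+1}$. Thus $y\in\mathcal C_j$. Its estimated gain is at most $\Theta_{j+1}/2$, and again $\Gamma_j(x_j)\le\Theta_{j+1}/2+\iota_j$. In both cases \eqref{eq:theta} completes the induction.

\emph{The last level.} For $z\in\calV(\hat x)$, the invariant at $j=0$ gives
\[
\pm2\varepsilon z^\top(x^\star-\hat x)-\varepsilon^2=\gamma(\hat x,\hat x\pm\varepsilon z)\le\Theta_0=\varepsilon^2 ,
\]
which is the claim.
\end{proof}

\subsection{Whitening}
Fix the current iterate, and let $g_i$ denote one fresh backbone gradient of client $i$. From now on
\[
\bar d=Nd,\qquad r=\Lambda-2,\qquad\delta=2^{-6\Lambda},\qquad\Lambda\le n\le KT .
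\]
The parameter $\ell$ of Lemma~\ref{lem:halve} then satisfies $1\le\ell\lesssim\Lambda$. In case (a) of Theorem~\ref{thm:halve}, put $\tau^2=\sigma^2+dR^2\Lambda/n$ and $\kappa=R$. In case (b), put $\tau^2=d\sigma^2$ and $\kappa=\sigma$.

\begin{lemma}\label{lem:pilot}
From $n+1$ gradients of client $i$, one can compute a vector $b_i$ and a matrix $S_i\succ0$ with
\[
\E\tr S_i\lesssim\tau^2,\qquad\|S_i\|\lesssim\kappa^2,\qquad\E\|b_i-a_i\|^4\lesssim\kappa^4,
\]
such that $\Sigma_i:=\E[(g_i-b_i)(g_i-b_i)^\top\mid b_i]\preceq S_i$ with probability at least $1-\delta/N$.
\end{lemma}
\begin{proof}
\emph{Case (a).} Let $b_i$ be the first gradient, and let $y_1,\dots,y_n$ be the other gradients minus $b_i$. Set
\[
\mu=\frac{32R^2\ell}n,\qquad S_i=2\Big(\frac1n\sum_ky_ky_k^\top+\mu I\Big).
\]
The three bounds follow from $\E\|y_k\|^2\le2\sigma^2$, $\|y_k\|\le2R$ and $\|b_i-a_i\|\le R$.

We use the matrix Chernoff bound \cite[Theorem 1.1]{tropp}: if independent positive semidefinite $d\times d$ matrices have norms at most $\nu$ and their means sum to $I$, then their sum dominates $I/2$ except with probability $de^{-1/(8\nu)}$. Condition on $b_i$ and put $H=(\Sigma_i+\mu I)^{-1/2}$. The matrices $Hy_ky_k^\top H/n$ have norm at most $\nu=1/(8\ell)$. Adjoin the deterministic matrix $\mu H^2$, cut into equal pieces of norm at most $\nu$. The means now sum to $I$, and the matrices sum to $HS_iH/2$. So $S_i\succeq\Sigma_i$ except with probability $de^{-\ell}\le\delta/N$.

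\emph{Case (b).} In the manner of \cite{hsu}, let $b_i$ be the center of a smallest ball containing more than half of $n$ gradients. If more than half lie within $t\sigma$ of $a_i$, then this ball has radius at most $t\sigma$ and contains one of them, so $\|b_i-a_i\|\le2t\sigma$. Chebyshev's inequality and a union bound over subsets give
\[
\Pr(\|b_i-a_i\|>2t\sigma)\le(2/t)^n\qquad(t\ge2).
\]
Since $n\ge5$, this bounds the fourth moment. For $t=2^8$ the probability is at most $2^{-7\Lambda}\le\delta/N$. Hence $S_i=(1+2^{18})\sigma^2I$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:visible}
From $\Lambda n$ gradients per client, the server can compute a square-integrable estimate $c$ whose own step satisfies $\E\calE^b\lesssim\Lambda^3\tau^2/(Nn)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:pilot} to every client and condition on the results. For $x=(x^{(1)},\dots,x^{(N)})\in\R^{Nd}$, define $c(x)$ by $c(x)_i=b_i+S_i^{1/2}x^{(i)}$. Let $x^\star$ be the point with $c(x^\star)=a$.

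For each $x$, the server's rule applied to $c(x)$ determines a pair $(J,u)$. Define the positive semidefinite matrix $Q(x)$ by
\[
y^\top Q(x)y=\Big\|\frac1N\sum_iJ_i^\top S_i^{1/2}y^{(i)}\Big\|^2+\Big(\frac1N\sum_iu_i^\top S_i^{1/2}y^{(i)}\Big)^2 .
\]
The server knows the map $Q$. The step made with $c(x)$ has $\calE^b=(x-x^\star)^\top Q(x)(x-x^\star)$. Since $\|J_i\|\le1$ and $\|u_i\|\le1$, we have $\tr Q(x)\le2N^{-2}\sum_i\tr S_i$ for every $x$. Let $\calV(x)$ be a measurably chosen orthonormal eigenbasis of $Q(x)$.

Form each of $r$ batches from $n$ fresh gradients per client. A gradient $g_i$ contributes the vector whose $i$th block is $S_i^{-1/2}(g_i-b_i)$ and whose other blocks vanish. Run the estimator of Lemma~\ref{lem:halve} and put $c=c(\hat x)$. In total each client supplies $n+1+rn\le\Lambda n$ gradients.

Suppose $\Sigma_i\preceq S_i$ for all $i$. Then the batches satisfy \eqref{eq:batch}. Also $(a_i-b_i)(a_i-b_i)^\top\preceq\Sigma_i\preceq S_i$, so every block of $x^\star$ has norm at most $1$. Hence $\|x^\star\|_2^2\le N\le2^r\zeta^2$, because $2^r\ge NKT\ge Nn$. Lemma~\ref{lem:halve} therefore applies. Outside an event $\mathcal F$ of total probability at most $2\delta$, expansion in the basis $\calV(\hat x)$ gives
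\[
\calE^b\le\varepsilon^2\tr Q(\hat x)\le\frac{2\varepsilon^2}{N^2}\sum_i\tr S_i .
\]
Since $\varepsilon^2\lesssim\Lambda^3/n$, the right side has expectation $\lesssim\Lambda^3\tau^2/(Nn)$.

The unconditional bound on $\|\hat x\|_2$ gives, for all outcomes,
\[
\calE^b\le2\|c-a\|^2\lesssim2^\Lambda\kappa^2+\|b-a\|^2 .
\]
So $c$ is square integrable, and by Cauchy--Schwarz and the fourth-moment bound,
\[
\E[\calE^b\mathbf 1_{\mathcal F}]\lesssim\sqrt\delta\,2^\Lambda\kappa^2=2^{-2\Lambda}\kappa^2\le\frac{\kappa^2}{Nn^2}\le\frac{\tau^2}{Nn}.\qedhere
\]
\end{proof}

\subsection{Speedup}
\begin{proof}[Proof of Theorem~\ref{thm:halve}]
In case (a), put $\bar v=v(N)$ and $\chi=dR^2/(NK^2)$. In case (b), put $\bar v=v(N/d)$ and $\chi=0$. The claimed bound is
\[
U=\Lambda^2\big(\sqrt{A\bar v}+A^{2/3}\chi^{1/3}+A\big).
\]
Take $\lambda=4L$. If $U>L\Delta$, make a single step with the sample means of all $T$ rounds. Then $\E\calE\le2(s^2+s_h^2)/T\le2L\Delta$ by \eqref{eq:budget}, and Lemma~\ref{lem:descent} gives $\E\calG(\hat\omega)\lesssim L\Delta\le U$.

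Otherwise use recursive halving with $m=\lceil U/A\rceil$ and $n=\lfloor mK/\Lambda\rfloor$. Then $\Lambda^2\le m\le T$, so $\Lambda\le n\le KT$, $n\ge mK/(2\Lambda)$ and $P\ge T/(2m)$. Apply Lemma~\ref{lem:visible} at each step, conditionally on the past. The head error has mean at most $s_h^2/m$. Hence
\[
\E\calE_t\lesssim\frac{\Lambda^4\bar v}m+\frac{\Lambda^6\chi}{m^2}\le U,
\]
where we used $m\ge\Lambda^2(\bar v/A)^{1/2}$ and $m\ge\Lambda^2(\chi/A)^{1/3}$. Also $\lambda\Delta/P\le8mA\le16U$. Lemma~\ref{lem:descent} finishes the proof.
\end{proof}

\section{Appendix - Optimality Proofs}\label{app:opt}
\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
(a) Consider one step, conditionally on the past. Let $e=c-a$ and $Z=\frac1N\sum_i\|e_i\|$, and write $J(\cdot)$ for the Jacobian of $M$. The $e_i$ are independent and centered, with $\E\|e_i\|^2\le s^2/m$. Therefore
\[
\E Z\le\frac s{\sqrt m},\qquad\operatorname{Var}Z\le\frac{s^2}{Nm},\qquad\E\|J(\eta)^*e\|^2\le\frac{s^2}{Nm}.
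\]
For $\eta'$ on the segment from $\eta$ to $\eta^+$, we have $\|J_i(\eta')-J_i(\eta)\|\le\min\{2,\rho D\}$, so
\[
\|J(\eta')^*e\|\le\|J(\eta)^*e\|+\min\{2,\rho D\}Z\le\|J(\eta)^*e\|+\frac{\rho sD}{\sqrt m}+2|Z-\E Z| .
\]
Integrating along the segment shows that the right side also bounds $|\langle u,e\rangle|$. Consequently
\[
\E\calE\le\frac{30s^2}{Nm}+\frac{s_h^2}m+\frac{6\rho^2s^2}m\,\E D^2 .
\]
Lemma~\ref{lem:descent} applies with $\lambda=4L+10\rho s/\sqrt m$ and $V=30v(N)/m$. For $m\le T$ it gives
\[
\E\calG(\hat\omega)\lesssim mA+\sqrt m\,A_\rho+v(N)/m .
\]
Choose $m=\big\lceil\min\{(v(N)/A)^{1/2},(v(N)/A_\rho)^{2/3}\}\big\rceil$, omitting the second entry if $\rho=0$. By \eqref{eq:budget}, $v(N)\le AT^2$, so $m\le T$. Substitution gives the stated bound.

(b) We use the following result of Arjevani et al.\ \cite[Theorem 3]{arjevani}. There are universal constants $c_1,c_2>0$ such that, for $\epsilon\le c_1\sqrt{L\Delta}$, some distribution over $L$-smooth functions $f$ with initial gap at most $\Delta$, with an unbiased gradient oracle of variance at most $\sigma^2$, forces every randomized method to make at least $c_2L\Delta\sigma^2/\epsilon^4$ queries to reach $\E\|\nabla f\|\le\epsilon$. It follows that for every budget $n\ge\sigma^2/(L\Delta)$, some such distribution forces $\E\|\nabla f\|^2\gtrsim\sqrt{L\Delta\sigma^2/n}$.

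First give every client the same function $f$, applied to its backbone. The method makes $NKT$ queries to $f$ in total, so $\E\calG(\hat\omega)\gtrsim\sqrt{As^2/N}$.

Next give the clients independent hard functions of their heads, with variance $\sigma_h^2$. Each function receives $KT$ queries, and the other functions and their oracles can be regarded as internal randomness of the method. Averaging the lower bound over the clients gives $\E\calG(\hat\omega)\gtrsim\sqrt{As_h^2}$.

Both budgets are admissible by \eqref{eq:budget}. The larger of the two bounds is at least a constant times $\sqrt{A\,v(N)}$, and some instance in the corresponding distribution attains it.
\end{proof}

\end{document}
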